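# A short convergence proof for a constrained nonconvex proximal bundle method with inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Lv, Pang and Meng for their inexact proximal bundle method. For regular locally Lipschitz functions on a compact convex set, with bounded oracle errors, every accumulation point of the stability centers approximately minimizes the improvement function on all sufficiently small balls. We keep their hypotheses that the parameters are bounded and that, during null steps, each model dominates the preceding aggregate linearization. We also take the prox-metrics to be uniformly positive definite. They do not state this condition, but an example shows that the conclusion is false without it. The proof examines a single cut and uses no multipliers of the subproblem.

**Keywords** Constrained optimization · Nonconvex optimization · Inexact oracle · Proximal bundle method · Convergence analysis

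**Mathematics Subject Classification** 90C26 · 49J52 · 65K05

## 1 Introduction

This paper concerns the problem

$$
\min\ f(x)\quad\text{s.t.}\quad c(x)\le 0,\quad x\in\mathcal X, \tag{1.1}
$$

with $\mathcal X\subset\mathbf R^n$ compact and convex, and $f,c:\mathbf R^n\to\mathbf R$ locally Lipschitz and regular. Function values and subgradients are available only up to errors of size at most $\bar\sigma$ and $\bar\varepsilon$, respectively.

Bundle methods can treat the constraint through an improvement function; see [8,9,14], and [3] for a nonconvex method. Nonconvexity can be handled by shifting cuts downward [4,11], or by the redistributed convexification of Hare and Sagastizábal [5]. Inexact oracles were combined with the first technique by Noll [12], and with the second by Hare, Sagastizábal and Solodov [6]; see also [7].

Lv, Pang and Meng [10] brought together an improvement function, redistributed convexification and an inexact oracle. Their main result, Theorem 5.1 of [10], states that accumulation points of the stability centers are approximately optimal. We know of no other proof of that theorem. Their proof derives a Lagrangian identity for the subproblem, compares every cut with $f$ or $c$, and averages these comparisons with the multipliers. It must then control the weighted displacement of the bundle points, and at this stage it refers to a "Lemma 5.1" that does not appear in the text. The closest earlier analysis, [6], has no constraint function and also passes to the limit in multiplier-weighted sums.

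We replace all of these steps by one inequality. Let $\gamma_k$ be the value of the model at the center minus its minimum over $\mathcal X$. Move from the center a fraction $\sqrt{\gamma_k}$ of the way towards a given $y\in\mathcal X$, and take one cut that is active there. When $\gamma_k\to0$, inequality (5.1) for this cut shows three things at once: its function is active in the limit, its base point approaches the center, and its slope towards $y$ is asymptotically nonnegative. All parts of the theorem follow. The condition (5.1) of [10], which ties the penalty parameters to the unknown limit, is not needed.

Several ingredients are not ours. The telescoping sum for serious steps and the monotonicity of the subproblem values during null steps are classical [2,8]. Our recursion (4.1) is a variant of an estimate in the proof of [10, Theorem 4.2]; treating it as a contraction removes the computation that follows there. That a quadratic downshift localizes the active cuts is the mechanism behind Noll's upper envelope model [11,12]; see also [4, Sect. 5]. Our Lemma 5.1 applies this idea directly to the working models, with moving centers and no envelope.

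We prove the theorem for *all sufficiently small* radii. The wording in [10] asks only for some radius, and is trivially satisfied by a large one (Remark 5.1). We use the hypotheses of [10] on bounded parameters and on the aggregate linearization, and we cover both of its growth conditions on the prox-metrics. We add one hypothesis, a uniform positive lower bound on these metrics. Without it the theorem fails for small radii, even for polynomial data and an exact oracle.

Section 2 fixes the setting, and Sect. 3 recalls the algorithm. Section 4 shows that $\gamma_k$ vanishes along suitable subsequences, and Sect. 5 proves the theorem. The examples in Sect. 6 delimit the statement and play no part in the proof.

## 2 Background, assumptions and notation

Throughout, $\phi$ stands for either $f$ or $c$. We write $r_+=\max\{r,0\}$, denote by $B_\rho(x)$ the closed Euclidean ball, and let $D$ be the diameter of $\mathcal X$.

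### 2.1 Background and assumptions

Let $\partial\phi$ and $\phi^0(x,d)$ be the Clarke subdifferential and directional derivative. For locally Lipschitz $\phi$, the map $\partial\phi$ is bounded on compact sets, and

$$
\phi^0(x,d)=\max_{g\in\partial\phi(x)}\langle g,d\rangle
$$

is upper semicontinuous in $(x,d)$ [1, Propositions 2.1.1 and 2.1.2].

As in [10], $f$ and $c$ are regular: their one-sided directional derivatives exist and equal the Clarke derivatives. This includes all lower-$C^1$ functions [13, Theorem 10.31]. Consequently, for every $x$ and $\theta>0$ there is $\bar\rho>0$ such that

$$
\phi(x)+\phi^0(x,y-x)\le\phi(y)+\theta\|y-x\|\qquad\text{for } y\in B_{\bar\rho}(x),\ \phi\in\{f,c\}. \tag{2.1}
$$

Indeed, for small $\tau>0$ the quotients $(\phi(x+\tau d)-\phi(x))/\tau$ have a common Lipschitz constant on the sphere $\|d\|=1$. Their pointwise convergence to $\phi^0(x,d)$ is therefore uniform there.

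### 2.2 Available information

At a trial point $y^j\in\mathcal X$, the oracle returns $\phi^j$ and $g^j_\phi$ with

$$
|\phi^j-\phi(y^j)|\le\bar\sigma,\qquad g_\phi^j\in\partial\phi(y^j)+B_{\bar\varepsilon}(0). \tag{2.2}
$$

These data are bounded, since $\mathcal X$ is compact. The stability center at iteration $k$ is one of the trial points, $x^k=y^{j_k}$, and we put $\hat\phi^k=\phi^{j_k}$.

## 3 The inexact algorithm

### 3.1 The model

Fix $\varpi>0$. The penalty parameters satisfy

$$
t_k\in[0,1],\qquad s_k\ge t_k+\varpi. \tag{3.1}
$$

They define the targets $T_f^k=\hat f^k+s_k\hat c^k_+$ and $T_c^k=t_k\hat c^k_+$. At the center, the two branches of the inexact improvement function and their maximum are

$$
a_\phi^k=\hat\phi^k-T_\phi^k,\qquad h_k=\max\{a_f^k,a_c^k\}=(1-t_k)\hat c^k_+ . \tag{3.2}
$$

Each function has a bundle $J_k^\phi\subset\{0,\dots,k\}$ containing $j_k$, with linearization errors

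$$
e^k_{\phi,j}=\hat\phi^k-\phi^j-\langle g_\phi^j,x^k-y^j\rangle .
$$

For a fixed $\iota>0$, the convexification parameter is

$$
\mu_k=\iota+\min\Big\{\mu\ge0:\ e^k_{\phi,j}+\tfrac\mu2\|y^j-x^k\|^2\ge0\ \text{ for all }\phi\text{ and }j\in J_k^\phi\Big\}.
$$

The model $\Psi_k$ is the maximum, over both $\phi$ and all $j\in J_k^\phi$, of the cuts

$$
\ell^k_{\phi,j}(y)=\phi^j-T_\phi^k+\langle g_\phi^j,y-y^j\rangle+\tfrac{\mu_k}2\big(\|y-x^k\|^2-\|y-y^j\|^2\big).
$$

This is the model (3.8)–(3.11) of [10]. Each cut is affine, with slope

$$
\hat g^k_{\phi,j}=g_\phi^j+\mu_k(y^j-x^k).
$$

Substituting $y=x^k$ and $y=y^j$ gives

$$
\ell^k_{\phi,j}(x^k)\le a_\phi^k-\tfrac\iota2\|y^j-x^k\|^2, \tag{3.3}
$$

$$
\ell^k_{\phi,j}(y^j)\ge\phi^j-T_\phi^k. \tag{3.4}
$$

Equality holds in (3.3) for $j=j_k$, so $\Psi_k(x^k)=h_k$.

### 3.2 The proximal bundle method

Let $M_k$ be symmetric positive definite with largest eigenvalue $\Lambda_k$, and write $\|d\|_k^2=\langle M_kd,d\rangle$. The next trial point and the step are

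$$
y^{k+1}=\arg\min_{y\in\mathcal X}\Big\{\Psi_k(y)+\tfrac12\|y-x^k\|_k^2\Big\},\qquad d^k=y^{k+1}-x^k. \tag{3.5}
$$

By optimality, there is $G^k\in\partial\Psi_k(y^{k+1})$ with $\langle G^k+M_kd^k,y-y^{k+1}\rangle\ge0$ for all $y\in\mathcal X$. The aggregate linearization and the predicted decrease are

$$
\psi_k(y)=\Psi_k(y^{k+1})+\langle G^k,y-y^{k+1}\rangle,\qquad \delta_k=h_k-\psi_k(x^k)+\|d^k\|_k^2 .
$$

**Algorithm 3.1** (Lv, Pang and Meng [10])

**Step 0.** Choose $x^0=y^0\in\mathcal X$, $m\in(0,1)$, $\mathrm{tol}\ge0$, and $M_0,s_0,t_0$. Call the oracle at $y^0$, and set $J_0^f=J_0^c=\{0\}$ and $k=0$.

**Step 1.** Compute $y^{k+1}$ and $\delta_k$, and call the oracle at $y^{k+1}$.

**Step 2.** Stop if $\delta_k\le\mathrm{tol}$.

**Step 3.** Iteration $k$ is *serious* if

$$
\begin{cases}
f^{k+1}\le\hat f^k-m\delta_k\ \text{ and }\ c^{k+1}\le0, &\text{when }\hat c^k\le0,\\
c^{k+1}\le\hat c^k-m\delta_k, &\text{when }\hat c^k>0.
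\end{cases} \tag{3.6}
$$

In that case set $j_{k+1}=k+1$, and choose $M_{k+1}\succ0$ and new penalty parameters satisfying (3.1). Otherwise the iteration is *null*: keep the center and the penalty parameters, and choose $M_{k+1}\succeq M_k$.

**Step 4.** Choose bundles containing $k+1$ and $j_{k+1}$, and return to Step 1 with $k+1$ in place of $k$.

In [10], a null step changes $M_k$ only by a multiple of the identity, and Step 4 also retains $j_k$ and the cuts with positive multipliers. These choices are special cases of the above.

**Assumption 1**

- **(A1)** The sequences $\{\mu_k\}$ and $\{s_k\}$ are well defined and bounded.
- **(A2)** $\Psi_{k+1}\ge\psi_k$ whenever iterations $k$ and $k+1$ are both null.
- **(A3)** $M_k\succeq\lambda I$ for some $\lambda>0$ and all $k$.

Condition (A1) is assumed in Sect. 3 of [10], and (A2) is condition (4.4) there. Condition (A3) is the added one. It holds automatically if there are only finitely many serious steps.

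From here through Sect. 5, Assumption 1 holds and the algorithm loops forever, so that $\delta_k>0$. By (A1), the slopes of all cuts are bounded in norm by one constant $L$. Hence every $\Psi_k$ is $L$-Lipschitz. Put

$$
\Delta_k=h_k-\Psi_k(y^{k+1}),\qquad \gamma_k=h_k-\min_{\mathcal X}\Psi_k .
$$

Then $\Delta_k\le L\|d^k\|\le LD$, and the optimality condition gives

$$
\Psi_k(y)\ \ge\ \psi_k(y)\ \ge\ h_k-\Delta_k-\langle M_kd^k,y-y^{k+1}\rangle\qquad\text{for }y\in\mathcal X. \tag{3.7}
$$

**Lemma 3.1** *For every $k$,*

$$
\|d^k\|_k^2\le\delta_k\le\Delta_k\le\gamma_k\le(D+L/\lambda)\sqrt{\Lambda_k\delta_k}.
$$

*Proof* The first two inequalities are (3.7) at $y=x^k$, and the third holds by definition. By (3.7) again,

$$
\gamma_k\le L\|d^k\|+D\|M_kd^k\|\le(D+L/\lambda)\|M_kd^k\|.
$$

Finally, $\|M_kd^k\|^2\le\Lambda_k\|d^k\|_k^2\le\Lambda_k\delta_k$. □

## 4 Asymptotic analysis

The sequence $z^k=(x^k,\hat f^k,\hat c^k,s_k,t_k)$ is bounded and changes only at serious steps. Call an accumulation point $z^*=(x^*,f^*,c^*,s_*,t_*)$ *tight* if $z^k\to z^*$ and $\gamma_k\to0$ along a common subsequence. Let $\mathcal S$ be the set of serious iterations.

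### 4.1 Infinitely many serious steps

**Theorem 4.1** *Let Assumption 1 hold and let $\mathcal S$ be infinite. If $\{\Lambda_k\}$ is bounded, every accumulation point of $\{z^k\}$ is tight. If $\sum_{k\in\mathcal S}1/\Lambda_k=\infty$, at least one is tight.*

*Proof* If $\hat c^k>0$ for all $k$, each serious step lowers $\hat c^k$ by at least $m\delta_k$. Otherwise (3.6) keeps $\hat c^k\le0$ from some index on, and each later serious step lowers $\hat f^k$ by at least $m\delta_k$. Both sequences are bounded, so $\sum_{k\in\mathcal S}\delta_k<\infty$.

If $\{\Lambda_k\}$ is bounded, Lemma 3.1 gives $\gamma_k\to0$ along $\mathcal S$. Every accumulation point is reached along $\mathcal S$, because $z^k=z^{k'}$ for the first serious $k'\ge k$.

If the series of $1/\Lambda_k$ diverges, then $\liminf_{k\in\mathcal S}\Lambda_k\delta_k=0$. Thus $\gamma_k\to0$ along a subsequence, and $z^k$ converges along a further one. □

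### 4.2 Infinitely many consecutive null steps

**Theorem 4.2** *Let Assumption 1 hold, and let the algorithm loop forever with $\mathcal S$ finite. Then $\delta_k\to0$. If $\{\Lambda_k\}$ is bounded, the eventual value of $z^k$ is tight.*

*Proof* Consider only $k$ beyond the last serious step. Then $x^k$, $T^k_\phi$ and $h_k=h$ are constant. Put $u_k=\|y^{k+2}-y^{k+1}\|=\|d^{k+1}-d^k\|$.

Failure of (3.6) gives $\phi^{k+1}-T^k_\phi>h-m\delta_k$ for some $\phi$. When $\hat c^k>0$, take $\phi=c$. When $\hat c^k\le0$, we have $h=T_c^k=0$ and $T_f^k=\hat f^k$, and we take a function whose test failed. By (3.4) for the new cut, and since $\delta_k\le\Delta_k$, we get $\Psi_{k+1}(y^{k+1})\ge h-m\Delta_k$. The Lipschitz bound on $\Psi_{k+1}$ now yields

$$
\Delta_{k+1}\le m\Delta_k+Lu_k. \tag{4.1}
$$

Next, (A2) and (3.7) at $y=y^{k+2}$ give

$$
\Delta_{k+1}-\Delta_k\le\langle M_kd^k,d^{k+1}-d^k\rangle
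=\tfrac12\big(\|d^{k+1}\|_k^2-\|d^k\|_k^2-\|d^{k+1}-d^k\|_k^2\big).
$$

Since $M_{k+1}\succeq M_k\succeq\lambda I$, the numbers $\Delta_k-\frac12\|d^k\|_k^2$ decrease by at least $\frac\lambda2u_k^2$ at each step. They are nonnegative by Lemma 3.1, so $u_k\to0$.

Now (4.1) gives $\limsup\Delta_k\le m\limsup\Delta_k$. As $0\le\Delta_k\le LD$ and $m<1$, it follows that $\Delta_k\to0$. Lemma 3.1 gives both assertions. □

## 5 Convergence results

For an accumulation point $z^*$, let $T_\phi^*$, $a_\phi^*$ and $h_*$ be the corresponding limits of $T_\phi^k$, $a_\phi^k$ and $h_k$. Thus

$$
a_f^*=-s_*c^*_+,\qquad a_c^*=c^*-t_*c_+^*,\qquad h_*=(1-t_*)c^*_+ .
$$

**Lemma 5.1** *Let Assumption 1 hold and let $z^*$ be tight. For every $y\in\mathcal X$ there is $\phi\in\{f,c\}$ with*

$$
a_\phi^*=h_*\qquad\text{and}\qquad\phi^0(x^*,y-x^*)\ge-\bar\varepsilon\|y-x^*\|.
$$

*Proof* Work along a subsequence on which $z^k\to z^*$ and $\tau_k:=\sqrt{\gamma_k}\to0$. Since $\gamma_k\ge\delta_k>0$, we may assume $0<\tau_k\le1$. The point $x^k+\tau_k(y-x^k)$ lies in $\mathcal X$, so some cut $\ell^k_{\phi,j}$, with $j=j(k)$, has value at least $h_k-\tau_k^2$ there. Pass to a subsequence on which $\phi$ is fixed. The cut is affine, so (3.3) gives

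$$
(h_k-a_\phi^k)+\tfrac\iota2\|y^j-x^k\|^2\ \le\ \tau_k\langle\hat g^k_{\phi,j},y-x^k\rangle+\tau_k^2. \tag{5.1}
$$

Both terms on the left are nonnegative, and the right side is at most $\tau_kLD+\tau_k^2\to0$. Hence $a_\phi^*=h_*$ and $y^{j(k)}\to x^*$.

The right side of (5.1) is also nonnegative. Dividing it by $\tau_k$ and using (2.2), we obtain

$$
-\tau_k\le\langle\hat g^k_{\phi,j},y-x^k\rangle\le\phi^0(y^j,y-x^k)+\big(\bar\varepsilon+\mu_k\|y^j-x^k\|\big)\|y-x^k\|.
$$

Let $k\to\infty$, using the boundedness of $\mu_k$ and the upper semicontinuity of $\phi^0$. □

**Theorem 5.1** *Let $f,c$ be locally Lipschitz and regular, and let $\mathcal X$ be compact and convex. Suppose that Algorithm 3.1, with the oracle (2.2), loops forever and satisfies Assumption 1.*

*If $\{\Lambda_k\}$ is bounded, every accumulation point $(x^*,f^*,c^*,s_*,t_*)$ of $\{z^k\}$ has the following property. For each $\theta>0$ there is $\bar\rho>0$ such that, for all $\rho\in(0,\bar\rho]$ and $y\in B_\rho(x^*)\cap\mathcal X$, and with $\epsilon=(\theta+\bar\varepsilon)\rho+\bar\sigma$:*

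(i) *We have*

$$
(1-t_*)c^*_+\le\max\big\{f(y)-f^*-s_*c^*_+,\ c(y)-t_*c^*_+\big\}+\epsilon. \tag{5.2}
$$

(ii) *If $c^*>0$, then $c^*\le c(y)+\epsilon$.*

(iii) *If $c^*<0$, or if $c^*=0$ and $c(y)<-\epsilon$, then $f^*\le f(y)+\epsilon$.*

*If boundedness of $\{\Lambda_k\}$ is replaced by $\sum_{k\in\mathcal S}1/\Lambda_k=\infty$, at least one accumulation point has this property.*

*Proof* By Theorems 4.1 and 4.2, it suffices to treat a tight $z^*$. Take $\bar\rho$ from (2.1) at $x^*$. Given $y$, take $\phi$ from Lemma 5.1. Then (2.2), (2.1) and the lemma give

$$
\phi^*\le\phi(x^*)+\bar\sigma\le\phi(y)+(\theta+\bar\varepsilon)\|y-x^*\|+\bar\sigma\le\phi(y)+\epsilon. \tag{5.3}
$$

Since $\phi^*-T_\phi^*=a_\phi^*=h_*$, subtracting $T_\phi^*$ proves (i).

If $c^*>0$, then $a_f^*<0\le h_*$ by (3.1). Hence $\phi=c$, and (5.3) is (ii).

If $c^*<0$, then $a_c^*<0=h_*$, so $\phi=f$. If $c^*=0$ and $c(y)<-\epsilon$, then (5.3) rules out $\phi=c$. In both cases (5.3) is (iii). □

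*Remark 5.1* The statement in [10] asks only for some radius $\rho$, and does not explicitly confine $y\in\mathcal X$ to the ball in (ii) and (iii). Read literally, it holds for every large $\rho$, because $f$ and $c$ are bounded on $\mathcal X$ while $\epsilon\to\infty$. The discussion after the theorem in [10] shows that small radii are intended. For these, the restriction to the ball is unavoidable (Example 1).

Item (iii) is slightly stronger than in [10], where both $c^*<0$ and $c(y)<-\epsilon$ are required. The two conditions on $\Lambda_k$ are those of Theorems 4.1 and 4.2 of [10], on which the proof there relies.

*Remark 5.2* The bundle rule of [10] implies (A2) when $\mu_{k+1}=\mu_k$, because $\psi_k$ is then a convex combination of retained cuts. It does not imply (A2) in general (Example 3).

One can always enforce (A2) by including $\psi_k$ as an extra piece of $\Psi_{k+1}$ after each null step, and our proof covers this variant. By induction, each piece of $\Psi_k$ is then a convex combination of cuts $\ell^i_{\phi,j}$, $i\le k$, formed with the current center and targets. So $\Psi_k$ is still $L$-Lipschitz with $\Psi_k(x^k)=h_k$. At any given point one of these cuts is at least as large as $\Psi_k$, and the proof of Lemma 5.1 applies to it, with $\mu_i$ in place of $\mu_k$.

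## 6 Examples

All three examples use smooth functions, an exact oracle, and

$$
m=\tfrac14,\qquad\iota=2,\qquad s_k=1,\qquad t_k=0,\qquad\mathrm{tol}=0.
$$

The bundles of $f$ and $c$ coincide and obey the rule of [10]. To solve (3.5), we use the following observation. If a point minimizes one cut plus the prox term over $\mathcal X$, and all other cuts are strictly lower there, then that point is $y^{k+1}$ and that cut is $\psi_k$.

### 6.1 The conclusions are local

*Example 1* Let $\mathcal X=[0,3]$, $x^0=1$ and $M_k=2$, and keep all cuts. Let $q\ge-1$ be smooth, with $q(x)=x^2/2$ on $[0,1]$ and $q(3)=-1$. Take $(f,c)=(q,-200)$ or $(f,c)=(0,1+q)$.

In both cases, by induction, $\mu_k=2$ and the cut of the nonconstant function at the center gives $y^{k+1}=x^k/2$. Here $\delta_k=(x^k)^2/2$, while $q$ decreases by $3(x^k)^2/8$. All steps are therefore serious, Assumption 1 holds, and $x^*=0$. For $\epsilon<1$, the point $y=3$ violates the inequality of (iii) in the first case and that of (ii) in the second.

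### 6.2 The lower bound on the metrics

The proof in [10] passes from normal vectors to $\mathcal X$ at $y^{k+1}$ to a normal vector at $x^*$. Without (A3), the steps need not vanish, and this passage can fail.

*Example 2* Let $\mathcal X=[-1,1]^2\times[0,1]$, $x^0=(1,1,1)$, $c\equiv-200$, and

$$
f(u,v,w)=\tfrac12uv(u^2-v^2)+\tfrac12w^2,\qquad M_k=\operatorname{diag}\big(4^{-k}/8,\ 4^{-k}/8,\ 2\big).
$$

Use the bundles $\{k-1,k\}$ for $k\ge1$. We claim that every step is serious and maps the center $(u,v,w)$ to $(-v,u,w/2)$.

The data are invariant under $(u,v)\mapsto(-v,u)$. It therefore suffices to consider $x^k=(1,1,w)$ with $w=2^{-k}$, preceded by $(1,-1,2w)$ if $k\ge1$. The older $f$-cut has linearization error $2+w^2/2$, so $\mu_k=2$.

The $f$-cut at the center has slope $(1,-1,w)$. Its sum with the prox term is minimized at $(-1,1,w/2)$, where the cut equals $-2-w^2/2$. There the older $f$-cut equals $-4-7w^2/2$, and the $c$-cuts are at most $-200$. So this point is $y^{k+1}$, and $\delta_k=\|d^k\|_k^2=w^2$. As $f$ decreases by $3w^2/8$, the claim follows.

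Conditions (A1) and (A2) hold, and $\Lambda_k=2$. The point $x^*=(1,1,0)$ is an accumulation point with $f^*=0$, but $f(1-\rho,1,0)=-\rho+O(\rho^2)$. Thus (5.2) fails for $\theta=1/2$ and every small $\rho$. By symmetry it fails at all four accumulation points.

### 6.3 The condition on the aggregate linearization

*Example 3* Let $\mathcal X\subset\mathbf R^3$ be the simplex with vertices $P_0=0$, $P_1=(1,0,0)$, $P_2=(0,1,0)$ and $P_3=(0,0,3)$. Let $x^0=0$, $M_k=I/10$ and $c\equiv-200$. Choose a smooth $f$ that vanishes at the vertices and whose tangent plane $p_i$ at $P_i$ takes the following values.

| | $P_0$ | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|---|
| $p_0$ | 0 | −100 | −99 | −99 |
| $p_1$ | 1 | 0 | −20 | −19 |
| $p_2$ | 0 | −17 | 0 | −18 |
| $p_3$ | 0 | −8 | −7 | 0 |

Keep only the center, the base point of the active cut, and the new trial point. Then $\mu_k=4$ if $P_1$ is in the bundle, and $\mu_k=2$ otherwise. The $f$-cut from $P_i$ equals $\mu_k\|P_i\|^2/2$ at $P_i$, and $p_i-\mu_k\|P_i\|^2/2$ at the other vertices. Its least vertex value is at least $1$ below its other vertex values. Since $\|P_l\|^2/10<1$ for every $l$, adding the prox term does not move its minimizer.

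The first two trial points after $x^0$ are $P_1$ and $P_2$. The following cycle then repeats, with the center cut and the $c$-cuts inactive throughout.

| Bundle (newest last) | $\mu_k$ | Next trial point | Newest $f$-cut there | Preceding $f$-cut there |
|---|---|---|---|---|
| $P_0,P_1,P_2$ | 4 | $P_3$ | −20 | −21 |
| $P_0,P_2,P_3$ | 2 | $P_1$ | −17 | −18 |
| $P_0,P_3,P_1$ | 4 | $P_2$ | −22 | −25 |

Every step is null, because $f$ vanishes at the vertices. Hence $x^*=0$ and $f^*=0$. Since $f(\rho,0,0)=-100\rho+O(\rho^2)$, inequality (5.2) fails for $\theta=1$ and every small $\rho$. All hypotheses of Theorem 5.1 hold except (A2).
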